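# ONE INERTIAL PARAMETER IS NOT ENOUGH: A SHARP BARRIER FOR STABLE FORWARD-BACKWARD SPLITTING WITH PRESCRIBED INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inertial forward-backward splitting for monotone inclusions, with a fixed step size and inertial parameters prescribed in advance. A scheme is called stable if it amplifies errors by a bounded factor on scalar linear problems. We prove that every stable scheme with one inertial parameter, whatever the signs and the time dependence of that parameter, has worst-case residual at least $ck^{-1/2}$ for infinitely many $k$. This is the order obtained without inertia. If stability is dropped, any better exponent forces polynomial error amplification. In contrast, a stable scheme with two non-positive, time-varying parameters attains the optimal order $1/k$ at every iteration. The barrier is nonlinear: a stable one-parameter scheme attains the order $1/k$ for all linear firmly nonexpansive operators, including Douglas-Rachford splitting for two subspaces.

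**Keywords.** Forward-backward splitting; Lower bound; Monotone inclusion; Stability; Two-step inertia.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. We are concerned with the inclusion
$$0\in Ax+Bx, \tag{1.1}$$
in which $A$ is $\alpha$-co-coercive and $B$ is maximal monotone. For $\lambda\in(0,2\alpha)$, its solutions are the fixed points of
$$T=(I+\lambda B)^{-1}(I-\lambda A).$$
The forward-backward method $x^{k+1}=Tx^k$ [22] has residual $\|x^k-Tx^k\|=O(k^{-1/2})$, and this worst-case order is exact already for $A=0$ [13]. The best order possible for deterministic methods that evaluate $T$ is $1/k$ [21]. It is attained by anchoring at the starting point [14, 18, 25] and by adding correction terms [7, 16].

A much older approach to acceleration uses only the latest iterates:
$$x^{k+1}=T\big(x^k+\theta_k(x^k-x^{k-1})+\delta_k(x^{k-1}-x^{k-2})\big). \tag{1.2}$$
The one-step case $\delta_k=0$ goes back to Alvarez and Attouch [3]; see also [5, 20]. Longer memory and negative coefficients are considered in [8, 17].

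**Motivation and Innovation.** Jolaoso, Shehu, Yao, and Xu [15] proved weak convergence of (1.2) for a range of constants $\theta\ge0\ge\delta$, with no online rule. Their reason for adding a second parameter is the following example of Poon and Liang [23].

**Example 1.1.** For two lines in $\mathbb R^2=\mathbb C$ that meet at the origin at an angle $\phi<\pi/2$, the Douglas-Rachford operator is multiplication by $(1+i\omega)^{-1}$, where $\omega=\pm\tan\phi$. In the experiment of [23, Section 4], the choice $(\theta,\delta)=(0.3,0)$ slows the iteration down, while $(0.6,-0.3)$ speeds it up.

This leaves open whether two parameters can guarantee an order of convergence that no choice of one parameter can.

Lower bounds for constant coefficients [4, 11] do not settle the question, since variation in time can change the order. For gradient descent, well-chosen step sizes alone improve the exponent [2], even when the bound must hold at every iteration [28]. The limits of such schedules in convex minimization are studied in [19, 26]. We shall see that linear test problems cannot settle the question either. A comparable gap between quadratic and general problems was found for the constant heavy-ball method in [12].

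We answer the question for stable schemes. These include all schemes that tolerate summable errors, as the method without inertia does [9]. In all our results the step size is fixed, there is no relaxation, and the parameters are deterministic and independent of the problem.

- Our main result is that every stable one-step scheme has worst-case residual at least $ck^{-1/2}$ for infinitely many $k$. An arbitrary one-step scheme with rate $O(k^{-1/2-\gamma})$, $\gamma>0$, must amplify errors by a positive power of $k$ (Theorem 3.1). A trade-off of this kind is known for inexact gradient methods in a different model [10].
- A stable two-step scheme with $\theta_k,\delta_k\in[-1,0]$ has residual $O(1/k)$ at every iteration and converges weakly (Theorem 3.2). Thus the optimal exponents for stable schemes are $1/2$ with one parameter and $1$ with two.
- A stable one-step scheme has residual $O(1/k)$ for all linear firmly nonexpansive operators (Theorem 4.1). Hence Example 1.1 cannot detect the barrier.

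**Organization.** Section 2 defines stability and lists the tools. Section 3 proves the lower bound and analyzes the two-step scheme. Section 4 returns to Example 1.1, and Section 5 records what remains open.

## 2. Preliminaries

We use standard facts on monotone operators from [6]. In particular,
$$T=(1-\beta)I+\beta V,\qquad \beta=\frac{2\alpha}{4\alpha-\lambda}\in(0,1),$$
with $V$ nonexpansive. A sequence that is Fejér monotone with respect to $\operatorname{Fix}T$ and has vanishing residual converges weakly to a fixed point. We also need three classical results; see [24] for the first two and [27] for the third.

**Lemma 2.1.**

(i) *A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|\omega|)^d$ at every real $\omega$ with $|\omega|\ge1$.*

(ii) *A bounded analytic function $F$ on $\operatorname{Re}z>0$ is bounded by the essential supremum of its boundary values, and*
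$$F(s)=\frac1\pi\int_{\mathbb R}F(i\omega)\frac{s\,d\omega}{s^2+\omega^2}\qquad(s>0).$$

(iii) *If $T$ is linear and firmly nonexpansive, so that $\|2T-I\|\le1$, then $\|Q(T)\|\le\max_{|\mu-1/2|\le1/2}|Q(\mu)|$ for every real polynomial $Q$.*

Let $(\theta_k)_{k\ge0}$ be a real sequence with $\theta_0=0$, and put $a_k=1+\theta_k$. For $\operatorname{Re}z\ge0$, consider
$$(1+z)y_{l+1}=a_ly_l-\theta_ly_{l-1}+f_{l+1}. \tag{2.1}$$
Let $G_{k,j}(z)$ be the value of $y_k$ when $f=0$, $y_{j-1}=0$, and $y_j=1$. The general solution is
$$y_k=G_{k,j}y_j+\frac1{1+z}\Big(-\theta_jG_{k,j+1}y_{j-1}+\sum_{l=j+1}^kG_{k,l}f_l\Big). \tag{2.2}$$

**Definition 2.1.** The *error amplification* up to time $N$ is
$$M_N=\max\Big\{2,\ \max_{0\le j\le k\le N}\ \sup_{\omega\in\mathbb R}|G_{k,j}(i\omega)|\Big\}.$$
The sequence $(\theta_k)$ is *stable* if $M_\infty:=\sup_NM_N<\infty$.

Thus $M_N$ measures the effect of a single error in Example 1.1. By Lemma 2.1(ii), it bounds $G_{k,j}$ on the whole right half-plane.

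**Remark 2.1.** A one-step scheme is stable if its iterates remain bounded under all summable errors. Indeed, let $T$ be multiplication by $(1+i\omega)^{-1}$ on $L^2(\mathbb R)$ and start at $0$. The map from $\ell^1$ error sequences to $x^k$ has norm $\max_{1\le j\le k}\sup_\omega|G_{k,j}(i\omega)|$. These norms are bounded by the uniform boundedness principle, and $G_{k,0}=G_{k,1}/(1+z)$.

## 3. Main Results

**Assumption 3.1.** The operator $A$ is $\alpha$-co-coercive, $B$ is maximal monotone, $\lambda\in(0,2\alpha)$, and (1.1) has a solution.

### 3.1. One inertial parameter

> **Algorithm 1** (prescribed one-step inertia)
>
> 1. Fix a real sequence $(\theta_k)$ with $\theta_0=0$, and let $x^{-1}=x^0\in H$.
> 2. For $k\ge0$, compute $x^{k+1}=T\big(x^k+\theta_k(x^k-x^{k-1})\big)$.

Let $r_k$ be the supremum of $\|x^k-Tx^k\|$ over all $T=(I+B)^{-1}$ and $\|x^0\|\le1$, where $B$ is a monotone $4$-Lipschitz operator on a Hilbert space and $B0=0$. Taking $A=0$ and rescaling $B$, these problems satisfy Assumption 3.1 for every $\alpha$ and $\lambda$.

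The proof runs the scheme on a slow rotation. To beat the order $k^{-1/2}$ there, the scheme must produce three consecutive iterates that are far apart and nearly collinear. We then bend the problem in one extra coordinate near these points, which creates a large residual.

Fix $N$ and $M\ge M_N$. In Lemmas 3.1–3.5, a *constant* is a number between $M^{-P}$ and $M^P$ for some absolute $P$. The letter $C$ denotes a constant that may change from line to line. We shall fix two small constants, first $\eta$ and then $\epsilon$. The constants $C$ never depend on $\epsilon$, and they depend on $\eta$ only after it has been fixed.

For $0\le j\le k\le N$, put
$$\pi_{k,j}=\theta_j\cdots\theta_{k-1}=G_{k,j}(0)-G_{k-1,j}(0),\qquad b_j=G_{N,j}(0)-1,$$
with $\pi_{j,j}=1$. Both are at most $2M$ in modulus. For $l<N$, we have $|a_l|=|G_{l+1,l}(0)|\le M$ and $b_l=\theta_l(1+b_{l+1})$. Define a clock by
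$$\tau_0=0,\qquad \tau_{l+1}=\tau_l+h_l,\qquad h_l=\tfrac12\big(1+a_l(1+b_{l+1})\big).$$
Then $|h_l|\le C$. The first lemma shows that stability forces this clock to advance.

**Lemma 3.1.** *There is a constant $\eta_0\in(0,1)$ with the following property. Let $0\le j<k\le N$, $n=k-j$, and $u_l=\sum_{i=j+1}^l\pi_{l,i}$. If $U:=\max_{j\le l\le k}|u_l|\le\eta_0n$, then $\tau_k-\tau_j\ge n/80$.*

*Proof.* Write $\tau=\tau_k-\tau_j$, and let $y_l(z)$ solve (2.1) with $f=0$ and $y_{j-1}=y_j=1$. By (2.2), $|y_k|\le C$ on the right half-plane.

We first estimate $y_k$ near $0$. We have $u_j=0$ and $u_{l+1}=1+\theta_lu_l$, so $U\ge1$. Put $m_l=\sum_{i=j}^lu_i$. Comparing increments gives
$$\tau_l-\tau_j=m_l+b_l(u_l-\tfrac12)+\tfrac12b_j.$$
Hence $\rho_l:=m_l-(\tau_l-\tau_j)$ satisfies $\rho_j=0$ and $|\rho_l|\le CU$. Set
$$\hat y_{j-1}=1,\qquad \hat y_l=e^{-z(\tau_l-\tau_j)}(1-z\rho_l)\quad(l\ge j).$$
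Since $\hat y_l=1-zm_l+O(z^2)$, the defect of $\hat y$ in (2.1) vanishes to second order at $0$. Multiplied by $e^{z(\tau_l-\tau_j)}$, this defect equals
$$(1+z)e^{-zh_l}(1-z\rho_{l+1})-a_l(1-z\rho_l)+\theta_le^{zh_{l-1}}(1-z\rho_{l-1}),$$
where $h_{j-1}$ and $\rho_{j-1}$ are read as $0$. The second derivative of this expression is at most $CU$ on $[-i,i]$. Therefore (2.2) yields
$$|y_k(i\omega)-e^{-i\omega\tau}|\le C(Un\omega^2+U|\omega|),\qquad|\omega|\le1. \tag{3.1}$$

Next, $y_k$ is a polynomial of degree at most $n$ in $\mu=(1+z)^{-1}$, and it is divisible by $\mu^{\lceil n/2\rceil}$. So $(1+z)^ny_k$ is a polynomial in $z$ of degree at most $n/2$, bounded by $C2^{n/2}$ on $[-i,i]$. Lemma 2.1(i) gives
$$|y_k(i\omega)|\le C(4/|\omega|)^{n/2}\le C2^{-n},\qquad|\omega|\ge16.$$
Let $\varphi(z)=16\arctan(z/16)$. On the right half-plane, $0\le\operatorname{Re}\varphi\le8\pi$. The boundary values of $\operatorname{Re}\varphi$ are $0$ for $|\omega|<16$ and $8\pi$ for $|\omega|>16$. Since $e^{\pi/5}<2$, Lemma 2.1(ii) gives $|y_ke^{n\varphi/40}|\le C$.

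Suppose that $\tau<n/80$, and put $F=y_ke^{\tau\varphi}$. Then $|F|\le Ce^{-n\operatorname{Re}\varphi/80}$. Hence $|F(s)|\le1/2$ at $s=C_1/n$ for a suitable constant $C_1$. Here $s\le1$ when $\eta_0$ is small, because $n\ge1/\eta_0$.

On the other hand, $|\tau|\le Cn$, and $|\varphi(i\omega)-i\omega|\le|\omega|^3$ for $|\omega|\le1$. Together with (3.1), $U\le n$, and $|F|\le C$, this gives
$$|F(i\omega)-1|\le C\min\{1,\sqrt{Un}\,|\omega|\}\le C\big(\sqrt{Un}\,|\omega|\big)^{1/2}$$
for almost all real $\omega$. The Poisson formula now gives
$$\tfrac12\le|F(s)-1|\le C(s\sqrt{Un})^{1/2}\le C\eta_0^{1/4},$$
which is false for a sufficiently small constant $\eta_0$. □

We now introduce the rotation. Let $\mathcal H=L^2([-1,1],d\xi/2;\mathbb C)$, regarded as a real Hilbert space. For $t\in(0,1]$, let $S$ be multiplication by $it\xi$. It is skew and $\|S\|=t$. Let $(x^l)$ be generated by Algorithm 1 for $(I+S)^{-1}$ from the constant function $x^0=\mathbf 1$. Then $x^l(\xi)=G_{l,0}(it\xi)$, so $\|x^l\|\le M$.

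Put $Y=(I+S)^{-1/2}$, so that $\|Y\|\le1$ and $\|I-Y\|\le t/2$. Define
$$d^l=x^l-x^{l-1},\qquad q^l=x^l-Yx^{l-1},\qquad L_k=L_k(t)=(k+1)t^2+t\sum_{l<k}|a_l|\,\|q^l\|.$$
We measure the separation of consecutive iterates by
$$D_l=p_l\|q^l\|/t,\qquad p_l=\max_{l\le i\le N}|\pi_{i,l}|\in[1,2M],$$
and by its envelope
$$R_0=4M^3,\qquad R_{l+1}=\max\{D_{l+1},\,R_l-\eta,\,4M^3\},$$
where $\eta\in(0,1)$. An index $l<N$ is called *active* if $R_{l+1}=D_{l+1}$.

**Lemma 3.2.** *For $0\le l<N$ and $0\le j\le k\le N$,*
$$D_{l+1}\le\min\{1,2M|\theta_l|\}D_l+M^2|a_l|,\qquad R_{l+1}\le2R_l, \tag{3.2}$$
$$R_j\le R_k+\eta(k-j),\qquad\|d^k\|\le2tR_k,\qquad tR_k\le C\sqrt{L_k}, \tag{3.3}$$
$$\|x^j-e^{(\tau_k-\tau_j)S}x^k\|\le C(L_k-L_j+tR_j+tR_k). \tag{3.4}$$
*If $k$ is active, then $|\theta_k|\ge1/(4M)$, so $k\ge1$, and $\|d^k\|\ge tR_k/(8M)$.*

*Proof.* From $x^{l+1}=Y^2(a_lx^l-\theta_lx^{l-1})$, we obtain
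$$q^{l+1}=Y\big(\theta_lq^l-a_l(I-Y)x^l\big). \tag{3.5}$$
Since $|\theta_l|p_{l+1}\le p_l$, this proves the first part of (3.2). Also $D_0\le M$, so $D_l\le R_l$ for all $l$, and the second part follows.

The first inequality in (3.3) holds by definition. The second follows from $\|d^k-q^k\|\le tM/2$. Squaring (3.2) gives $t^2D_{l+1}^2\le t^2D_l^2+C(L_{l+1}-L_l)$, hence $t^2D_l^2\le CL_l$. This proves the third, because $R_k\le\max\{4M^3,D_0,\dots,D_k\}$.

Let $X^l=x^l+b_lq^l$. By (3.5),
$$X^{l+1}=Y\big(X^l-a_l(1+b_{l+1})(I-Y)x^l\big).$$
Substituting $x^l=X^l-b_lq^l$ and $Y=I-S/2+O(t^2)$, we find
$$\|X^{l+1}-e^{-h_lS}X^l\|\le C(t^2+t|a_l|\,\|q^l\|).$$
The operators $e^{hS}$ are isometries, so summation gives (3.4).

If $k$ is active, then $D_{k+1}-M^3\ge R_k-1-M^3\ge R_k/2$. By (3.2), $D_k\ge R_k/2$ and $2M|\theta_k|\ge1/2$. Finally,
$$\|d^k\|\ge tR_k/(4M)-tM/2\ge tR_k/(8M).\qquad\square$$

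The next lemma separates $x^k$ from all but the most recent iterates by a hyperplane.

**Lemma 3.3.** *The constants $\eta$ and $\epsilon$ can be chosen so that the following holds whenever $k\le N$ and $L_k\le\epsilon$.*

(i) *$r_k\ge t/3$.*

(ii) *If $k$ is active, there is a unit vector $e\in\mathcal H$ such that the numbers $\bar s_l=\langle x^l,e\rangle$ satisfy*
$$\bar s_k\ge c_1,\qquad|\bar s_k-\bar s_{k-1}|\ge c_1tR_k,$$
$$\bar s_j\le\bar s_k-c_1\min\{1,t(k-j)\}\quad\text{for }0\le j\le k-R_k/\eta.$$

*Here $c_1\in(0,1)$ is a constant, and the conclusions persist when $\epsilon$ is decreased.*

*Proof.* By (3.3) and (3.4), for $l\le k$,
$$tR_l\le C\sqrt\epsilon,\qquad\|x^l-e^{-\tau_lS}\mathbf 1\|\le C\sqrt\epsilon. \tag{3.6}$$
Since $\|S\mathbf 1\|=t/\sqrt3$, a small $\epsilon$ gives $\|Sx^l\|\ge t/2$. The residual $\|(I+S)^{-1}Sx^k\|$ is then at least $t/3$, which proves (i).

Consider a window $[j,j+n]\subset[0,k]$ on which
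$$\max R_l\le2\eta n\qquad\text{and}\qquad tn\le\eta. \tag{3.7}$$
From $d^{l+1}=\theta_ld^l-Sx^{l+1}$, we get
$$d^l=\pi_{l,j}d^j-\sum_{i=j+1}^l\pi_{l,i}Sx^i,\qquad x^l-x^j=(G_{l,j}(0)-1)d^j-\sum_{i=j+1}^lG_{l,i}(0)Sx^i.$$
The second identity gives $\|x^l-x^j\|\le Ctn$ on the window. With $u_l$ as in Lemma 3.1, the first then gives
$$|u_l|\,t/2\le\|u_lSx^j\|\le\|d^l\|+2M\|d^j\|+Ct^2n^2\le C\eta tn.$$
For small $\eta$, Lemma 3.1 shows that $\tau_{j+n}-\tau_j\ge n/80$.

Now let $n=k-j\ge R_k/\eta$. By (3.3), the first condition in (3.7) holds on $[j,k]$. If the second fails, split $[j,k]$ into windows with lengths between $\eta/(4t)$ and $\eta/t$. For small $\epsilon$, this is possible because $t\le\sqrt\epsilon$, and each window satisfies (3.7) by (3.6). In both cases,
$$\tau:=\tau_k-\tau_j\ge n/80.$$

Put $e_0=e^{-(\tau_k+1/t)S}\mathbf 1$ and $\nu=\min\{1,tn\}$. By (3.6), $\langle x^k,e_0\rangle\ge\sin1-C\sqrt\epsilon\ge3/4$. The function $\sin s/s$ has derivative below $-1/4$ on $[1,2]$ and is at most $1/2$ for $s\ge2$. Using (3.6) and $\|e^{\tau S}-I\|\le\min\{2,t\tau\}$, we obtain
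$$\langle(e^{\tau S}-I)x^k,e_0\rangle\le\frac{\sin(1+t\tau)}{1+t\tau}-\sin1+C\sqrt\epsilon\min\{1,t\tau\}\le-\frac{\min\{1,t\tau\}}5\le-\frac\nu{400}.$$
Moreover,
$$L_k-L_j\le\min\{\epsilon,C\sqrt\epsilon\,tn\},\qquad tR_j+tR_k\le\min\{C\sqrt\epsilon,3\eta tn\}.$$
So the right side of (3.4) is at most $C(\eta+\sqrt\epsilon)\nu$. We fix $\eta$, and then $\epsilon$, small enough that
$$\langle x^j-x^k,e_0\rangle\le-\nu/500.$$
Since $\tau\le Cn$, we also have $\|x^j-x^k\|\le C\nu$.

Let $e$ be the normalization of $e_0\pm c_2d^k/\|d^k\|$, where the sign is that of $\langle e_0,d^k\rangle$ and $c_2$ is a small constant. Then
$$\langle x^k,e\rangle\ge\tfrac14,\qquad\langle x^j-x^k,e\rangle\le-\nu/2000,\qquad|\langle d^k,e\rangle|\ge c_2\|d^k\|/2.$$
The last assertion of Lemma 3.2 completes the proof of (ii). □

We now construct the nonlinear problem.

**Lemma 3.4.** *After decreasing $\epsilon$ if necessary, every active index $k$ with $L_k\le\epsilon$ satisfies*
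$$t^2|a_k|R_k\le C(t^2+r_{k-1}^2+r_k^2+r_{k+1}^2).$$

*Proof.* Write $R=R_k$, take $e$ from Lemma 3.3, and put
$$\ell=\frac{c_1t|a_k|R}{16M^2}\le tR.$$
If $\ell<2Mt$, then $|a_k|R\le C$ and we are done. Assume that $\ell\ge2Mt$. By (3.6), we may also assume that $6tR\le c_1$.

Let $\kappa=c_3t/(2\ell)\le1$, where the constant $c_3\in(0,1]$ is chosen below. For $\sigma$ in the interval $\mathcal I=[\bar s_{k+1}-tR,\bar s_{k+1}+tR]$, define
$$\psi(s)=\min\{\max\{s-\sigma+\ell,0\},2\ell\},\qquad B_\sigma x=Sx+\kappa\psi(\langle x,e\rangle)e.$$
The operator $B_\sigma$ is monotone, and its nonlinear term has norm at most $c_3t$. Let $(y^l)$ be generated by Algorithm 1 for $(I+B_\sigma)^{-1}$ from $\mathbf 1$, and put $s_l=\langle y^l,e\rangle$.

*The two orbits stay close.* By Lemma 3.2, $|\bar s_{k+1}-\bar s_k|\le4tR$. Hence
$$\sigma-\ell\ge\bar s_k-6tR\ge0.$$
It follows that $\psi(0)=0$. By Lemma 3.3(ii), also $\psi(\bar s_j)=0$ for $j\le k-n_1$, where $n_1=\max\{1/\eta,6/c_1\}R$. Uniqueness of the resolvent gives $y^j=x^j$ for these $j$.

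Thus $y^l-x^l$ solves (2.1), pointwise in $\xi$, with at most $n_1+2$ nonzero forcing terms up to time $k+1$. By (2.2), a small constant $c_3$ gives
$$\|y^l-x^l\|\le M(n_1+2)c_3t\le c_1tR/4,\qquad l\le k+1. \tag{3.8}$$
In particular, the continuous map $\sigma\mapsto s_{k+1}$ sends $\mathcal I$ into itself. We fix $\sigma$ with $s_{k+1}=\sigma$.

*The new iterate is far from its two predecessors.* By (3.8),
$$|s_k-s_{k-1}|\ge c_1tR/2,\qquad\|B_\sigma y^{k+1}\|\le(M+2)t\le\ell.$$
The iteration gives
$$s_{k+1}-s_k=\theta_k(s_k-s_{k-1})-\langle B_\sigma y^{k+1},e\rangle,$$
$$s_{k+1}-s_{k-1}=a_k(s_k-s_{k-1})-\langle B_\sigma y^{k+1},e\rangle.$$
Since $|\theta_k|\ge1/(4M)\ge|a_k|/(4M^2)$, the first term on each right side has modulus at least $2\ell$. Hence $|s_k-\sigma|\ge\ell$ and $|s_{k-1}-\sigma|\ge\ell$.

*An extra coordinate detects this.* Let $g(s)=\max\{\ell-|s-\sigma|,0\}$. Then
$$g(s_{k-1})=g(s_k)=g(0)=0,\qquad g(s_{k+1})=\ell.$$
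On $\mathcal H\times\mathbb R$, define
$$B(x,\zeta)=\big(B_\sigma x,\ \zeta-\sqrt\kappa\,g(\langle x,e\rangle)\big).$$
This operator is $4$-Lipschitz and vanishes at the origin. For any two points, the increments satisfy $|\Delta g|\le|\Delta\psi|\le|\Delta s|$, where $s=\langle x,e\rangle$. Therefore
$$\langle\Delta B,(\Delta x,\Delta\zeta)\rangle\ge\kappa(\Delta g)^2+(\Delta\zeta)^2-\sqrt\kappa\,\Delta g\,\Delta\zeta\ge0,$$
so $B$ is monotone.

Algorithm 1 for $T=(I+B)^{-1}$, started at $(\mathbf 1,0)$, generates points $(y^l,\zeta^l)$. Put $v_l=\zeta^l-\sqrt\kappa\,g(s_l)$. Every point $p$ satisfies
$$\|Bp\|\le\|BTp\|+4\|p-Tp\|=5\|p-Tp\|,$$
so $|v_l|\le5r_l$. The last coordinate of step $k$ reads $\zeta^{k+1}+v_{k+1}=a_k\zeta^k-\theta_k\zeta^{k-1}$, that is,
$$\sqrt\kappa\,\ell=-2v_{k+1}+a_kv_k-\theta_kv_{k-1}.$$
Squaring proves the lemma, because $\kappa\ell^2=c_1c_3t^2|a_k|R/(32M^2)$. □

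**Lemma 3.5.** *There is a constant $K\ge1$ with the following property. If $1\le n\le N$ and*
$$E:=L_n(t)+Nt^2+\sum_{l=n-1}^Nr_l^2\le K^{-2},$$
*then $L_N(t)\le KE$ and $r_N\ge t/3$.*

*Proof.* Let $n\le l<N$ and $L_l\le\epsilon$. We claim that
$$L_{l+1}-L_l+\frac M\eta t^2(R_{l+1}^2-R_l^2)\le C(t^2+r_{l-1}^2+r_l^2+r_{l+1}^2). \tag{3.9}$$
We have $L_{l+1}-L_l\le t^2+t^2|a_l|R_l$, and there are three cases.

- If $l$ is active, then $R_{l+1}^2-R_l^2\le C(1+|a_l|R_l)$ by (3.2), and Lemma 3.4 applies.
- If $R_{l+1}=R_l-\eta$, then $R_{l+1}^2-R_l^2\le-\eta R_l$, so the left side is at most $t^2$.
- If $R_{l+1}=4M^3$, then $R_{l+1}\le R_l\le4M^3+1$, so the left side is at most $Ct^2$.

Sum (3.9) and use $t^2R_n^2\le CL_n$. For $n\le k\le N$, this gives $L_k\le CE$ as long as $L_n,\dots,L_{k-1}\le\epsilon$. Take $K\ge\max\{C,1/\epsilon\}$. Induction then yields $L_k\le KE\le\epsilon$ for all these $k$, and Lemma 3.3(i) applies. □

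**Theorem 3.1.** *There is an absolute constant $P>0$ such that the following holds for Algorithm 1 with any real sequence $(\theta_k)$.*

(i) *If $(\theta_k)$ is stable, then*
$$\limsup_{k\to\infty}\sqrt k\,r_k\ge M_\infty^{-P}.$$

(ii) *If $r_k=O(k^{-1/2-\gamma})$ for some $\gamma>0$, then $M_N\ge N^{\gamma/P}$ for all large $N$.*

*Proof.* (i) Take $M=M_\infty$, so that $K$ is independent of $N$. We have $q^l(\xi)=Q_l(t\xi)$ for a function $Q_l$ that does not depend on $t$. Thus $t^2\|q^l\|^2=\frac t2\int_{-t}^t|Q_l|^2$, and
$$L_k(t/\Lambda)\le\Lambda^{-1/2}L_k(t),\qquad\Lambda\ge1. \tag{3.10}$$
Put $c=K^{-2}/3$ and $\Lambda=\lceil9K^2\rceil$. If $\sum_{l=n-1}^{2\Lambda^2n}r_l^2>c$ for infinitely many $n$, then $\limsup kr_k^2\ge c/(2\Lambda^2)$, and we are done.

Otherwise these sums are at most $c$ for all $n\ge n_0$. Choose $t_0$ so small that $L_{n_0}(t_0)\le c$ and $c/t_0^2$ is an integer not less than $n_0$. Define
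$$t_j=t_0\Lambda^{-j},\qquad n_{j+1}=\min\{2\Lambda^2n_j,\ c/t_j^2\}.$$
The integers $n_j$ are nondecreasing and tend to infinity.

Suppose that $L_{n_j}(t_j)\le c$. Lemma 3.5 with $(n,N,t)=(n_j,n_{j+1},t_j)$ gives
$$r_{n_{j+1}}\ge t_j/3,\qquad L_{n_{j+1}}(t_j)\le3Kc.$$
By (3.10), $L_{n_{j+1}}(t_{j+1})\le c$, so these bounds hold for every $j$. The equality $n_{j+1}=c/t_j^2$ holds infinitely often, since otherwise $n_j$ would grow like $(2\Lambda^2)^j$. Hence $\limsup kr_k^2\ge c/9$.

(ii) Take $M=M_N$ and $n=\lceil\sqrt N\rceil$. By (3.2), $D_l\le C(l+1)$, so $L_n(t)\le CNt^2$. Choose $t^2=c_4/N$, with a constant $c_4$ so small that $L_n(t)+Nt^2\le K^{-2}/2$. By Lemma 3.5,
$$\sum_{l=n-1}^Nr_l^2\ge K^{-2}/2\qquad\text{or}\qquad Nr_N^2\ge c_4/9.$$
Both left sides are $O(N^{-\gamma})$, and both right sides are at least a fixed negative power of $M_N$. This proves (ii). □

**Corollary 3.1.** *Let $(\theta_k)$ be stable and $\gamma>0$. There are a single problem satisfying Assumption 3.1 and a starting point for which Algorithm 1 has $\limsup_kk^{1/2+\gamma}\|x^k-Tx^k\|=\infty$.*

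*Proof.* By Theorem 3.1(i), there are $c>0$, indices $k_i$ with $k_i^\gamma\ge4^i$, and problems $(B_i,x_i^0)$ whose residual at time $k_i$ is at least $ck_i^{-1/2}$. Take the Hilbert sum of the operators $x\mapsto2^{-i}B_i(2^ix)$, and start at $(2^{-i}x_i^0)_i$. □

**Remark 3.1.** (i) The order in Theorem 3.1(i) is sharp, since $\theta_k\equiv0$ is stable and has $r_k\le(k+1)^{-1/2}$.

(ii) Nonnegative sequences, including unstable ones of Nesterov type, are covered by an elementary argument. Write $G_{k,0}=y^kW_k(y)$, where $y^2=\mu=(1+z)^{-1}$. Then $W_{k+1}=a_kyW_k-\theta_kW_{k-1}$. If all $\theta_k\ge0$, then $W_k$ is a multiple of the characteristic polynomial of a real symmetric tridiagonal matrix, so its zeros are real.

Hence $G_{k,0}=\prod_{j=1}^k(1-\rho_j+\rho_j\mu)$ with real $\rho_j$. For $z=i\omega$, each factor has modulus at least $|\mu|$. Taking $\omega^2=1/k$ gives $r_k^2\ge1/(3(k+1))$.

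### 3.2. Two inertial parameters

With a second parameter, the method can follow two orbits at different speeds without creating the third distant point used in Lemma 3.4. We let the slower orbit serve as an anchor for the faster one. Anchoring is due to Halpern [14], and moving anchors appear in a different form in [1]. Our estimate of consecutive differences is of the type used in [25].

> **Algorithm 2** (two-step inertia with two speeds)
>
> 1. Let $z_0=x^0=x^{-1}=x^{-2}\in H$. For $j=0,1,\dots$, perform Steps 2 and 3 with $n=n_j=\lceil(4/3)^j\rceil$ and $y_0=v_0=z_j$.
> 2. For $i=0,\dots,2n-1$, compute $Ty_i$, $T^2y_i$, and $v_{i+1}=Tv_i$, in this order, and put $y_{i+1}=(1-\frac1n)T^2y_i+\frac1nv_{i+1}$.
> 3. Compute $z_{j+1}=T^ny_{2n}$.

Let $x^k$ be the result of the $k$th evaluation of $T$. Then $(x^k)$ obeys (1.2) with
$$(\theta_k,\delta_k)=\begin{cases}(-1,-1)&\text{when }v_{i+1}\text{ is computed},\\(\frac1n-1,\,0)&\text{when }Ty_i\text{ is computed and }i\ge1,\\(0,0)&\text{otherwise.}\end{cases}$$

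**Theorem 3.2.** *Under Assumption 3.1, Algorithm 2 satisfies*
$$\|x^k-Tx^k\|\le\frac{C_\beta\operatorname{dist}(x^0,\operatorname{Fix}T)}k\qquad(k\ge1),$$
*where $C_\beta$ depends only on $\beta$. Moreover, $k\|x^k-Tx^k\|\to0$, and $(x^k)$ converges weakly to a solution of (1.1). The scheme is stable: errors $e^j$ added to the iterates change $x^k$ by at most $\sum_{j\le k}\|e^j\|$.*

*Proof.* The argument of $T$ is always a convex combination of the last three iterates. This proves the assertion on errors. It also shows that no point computed after $z_j$ is farther from a solution than $z_j$ is. Below, $C$ depends only on $\beta$, and $d=\operatorname{dist}(x^0,\operatorname{Fix}T)$.

We first show that, for $y\in H$ and $m\ge0$,
$$\|T^my-T^{m+1}y\|\le\frac12\Big(1+\frac\beta{1-\beta}\Big(\frac\beta{2-\beta}\Big)^m\Big)\|y-T^2y\|. \tag{3.11}$$
Put $u_m=T^my-T^{m+1}y$ and $2\rho=\|y-T^2y\|$. Then $\|u_m+u_{m+1}\|\le2\rho$, and $u_{m+1}=(1-\beta)u_m+\beta s_m$ with $\|s_m\|\le\|u_m\|$. Hence
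$$u_0+u_1=(2-\beta)u_0+\beta s_0,\qquad(2-\beta)u_{m+1}=(1-\beta)(u_m+u_{m+1})+\beta s_m.$$
The first identity gives $\|u_0\|\le\rho/(1-\beta)$. The second gives $\|u_{m+1}\|-\rho\le\frac\beta{2-\beta}(\|u_m\|-\rho)$. This proves (3.11).

Fix a block $j$, and extend the recursion of Step 2 to $i=2n$ for the analysis. Put
$$\sigma_j=\|z_j-Tz_j\|,\qquad g_i=\|v_{i+1}-T^2y_i\|,\qquad\Gamma_j=\max_{i\le2n}g_i.$$
Both $\sigma_j$ and $\Gamma_j$ are at most $2d$. We have $\|v_{i+1}-v_i\|\le\sigma_j$, $\|y_1-y_0\|\le(2-\frac1n)\sigma_j$, and
$$\|y_{i+1}-y_i\|\le(1-\tfrac1n)\|y_i-y_{i-1}\|+\sigma_j/n.$$
Consequently,
$$\|y_i-T^2y_i\|\le\|y_{i+1}-y_i\|+g_i/n\le\big(1+(1-\tfrac1n)^{i+1}\big)\sigma_j+\Gamma_j/n. \tag{3.12}$$
Since $(1-1/n)^{2n}<1/7$, (3.11) with $m=n$ gives
$$\sigma_{j+1}\le\tfrac23\sigma_j+(3/4)^j\Gamma_j\qquad\text{for }j\ge j_0(\beta). \tag{3.13}$$
Hence $\sigma_j\le Cd(3/4)^j$. By (3.11) and (3.12), each iterate of block $j$ has residual at most $C(\sigma_j+\Gamma_j/n_j)$. Its index is at most $Cn_j$, which proves the rate.

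For $x^*\in\operatorname{Fix}T$,
$$\|y_{i+1}-x^*\|^2\le(1-\tfrac1n)\|y_i-x^*\|^2+\tfrac1n\|z_j-x^*\|^2-\tfrac1n(1-\tfrac1n)g_i^2.$$
For $n\ge2$, iteration gives
$$\frac1{16n}\sum_{i<2n}g_i^2\le\|z_j-x^*\|^2-\|z_{j+1}-x^*\|^2\to0\qquad(j\to\infty).$$
Since $|g_{i+1}-g_i|\le3\sigma_j\le Cd/n$, it follows that $\Gamma_j\to0$. By (3.13), $n_j\sigma_j\to0$, and therefore $k\|x^k-Tx^k\|\to0$.

The sequence $(z_j)$ is Fejér monotone with vanishing residual, so it converges weakly to a solution. Since $\|Tp-z_j\|\le\|p-z_j\|+\sigma_j$ for all $p$, the $7n_j$ iterates of block $j$ lie within $7n_j\sigma_j\to0$ of $z_j$. Thus $(x^k)$ has the same weak limit. □

## 4. Application to Two Subspaces

The Douglas-Rachford operator for two closed subspaces is linear and firmly nonexpansive. We show that one parameter suffices on this whole class, so the nonlinear problem in Lemma 3.4 is indispensable.

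A *block of size $n$* is the list of parameters
$$0,\ \underbrace{-\tfrac23,\,-\tfrac12,\,-2,\,-\tfrac32}_{\text{repeated }n\text{ times}},\ -\tfrac12.$$
After $\theta_0=0$, use blocks of sizes $1,1,2,2,4,4,8,8,\dots$

**Theorem 4.1.** *This sequence is stable. For every linear firmly nonexpansive $T$, Algorithm 1 with this sequence satisfies*
$$\|x^k-Tx^k\|\le\frac{C\operatorname{dist}(x^0,\operatorname{Fix}T)}k\qquad(k\ge1),$$
*with an absolute constant $C$. Nevertheless, $\limsup_k\sqrt k\,r_k>0$.*

*Proof.* All constants in this proof are absolute. By Lemma 2.1(iii), it suffices to treat multiplication by $\mu$ with $|\mu-\frac12|\le\frac12$. Put $w=1-\mu$, so that $|w|^2\le\operatorname{Re}w\le1-|\mu|^2$.

The four repeated steps act on $(x^k,x^{k-1})^\top$ by the matrix
$$\Phi=\mu^2(I+wZ),\qquad Z=\frac1{12}\begin{pmatrix}-3-\mu&-2\mu\\2&4\end{pmatrix}.$$
Here $\operatorname{tr}Z=w/12$ and $\det Z=-1/12$. The eigenvalues of $Z$ are distinct on the closed disc, so its spectral projections $\Pi_\pm$ are analytic on a neighborhood of the disc.

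The matrix $I+wZ$ has determinant $1$ and trace $2+w^2/12$. Thus
$$\Phi^n=\mu^{2n}(e^{2n\chi}\Pi_++e^{-2n\chi}\Pi_-),\qquad\chi=\operatorname{arsinh}(w/\sqrt{48}).$$
From $|\chi|<0.15$ and $\sinh(\operatorname{Re}\chi)\cos(\operatorname{Im}\chi)=\operatorname{Re}w/\sqrt{48}$, we get $0\le\operatorname{Re}\chi\le\operatorname{Re}w/6$. Hence
$$|\mu^2e^{\pm2\chi}|\le e^{-2|w|^2/3}.$$
In particular, the transition matrices over parts of a block are uniformly bounded.

A complete block multiplies the current iterate by
$$F_n=\tfrac\mu2(1,1)\,\Phi^n(\mu,1)^\top.$$
At $\mu=1$, the eigenvalues of $Z$ are opposite and its entries sum to zero. So $\frac12(1,1)\Pi_\pm(1,1)^\top=\frac12$ there, and
$$|F_n|\le e^{-2n|w|^2/3}(f_n+C|w|),\qquad f_n=\tfrac12|1+e^{-4n\chi}|\le1. \tag{4.1}$$
Any $m$ consecutive blocks have total size at least $cm^2$. The product of their multipliers therefore has modulus at most $\exp(Cm|w|-\frac23cm^2|w|^2)\le C$. This proves stability.

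For $w\ne0$ and $J\ge1$,
$$\prod_{j<J}f_{2^j}=\frac{|1-e^{-2^{J+2}\chi}|}{2^J|1-e^{-4\chi}|}\le\frac C{2^J|w|}.$$
Also $\prod_{j<J}(f_{2^j}+C|w|)\le\prod_{j<J}f_{2^j}+CJ|w|e^{CJ|w|}$. By (4.1),
$$|w|\prod_{j<J}|F_{2^j}|^2\le C2^{-J}+CJ^2|w|^3e^{CJ|w|-c2^J|w|^2}\le C2^{-J},$$
where the last step follows by substituting $|w|=2^{-J/2}s$.

This bounds the residual after $2J$ blocks. The next two blocks increase it by at most a constant factor, and they end by time $C2^J$. The first two blocks have bounded length, so the rate follows. The last assertion is Theorem 3.1(i). □

## 5. Conclusion

For stable forward-backward splitting with a fixed step size and prescribed inertia, the best exponent that can be guaranteed at every iteration is $1/2$ with one inertial parameter and $1$ with two. This gives a worst-case justification for the second parameter advocated in [15]. The obstruction is nonlinear and does not appear in the two-subspace example.

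The lower bound concerns infinitely many iterations, so it does not exclude small residuals at selected times. It does not cover online or random parameters. We have not determined whether an unstable, sign-changing one-step scheme can improve the exponent, only that it would have to amplify errors polynomially. Finally, both parameters in Algorithm 2 are non-positive, and we do not know whether the sign pattern $\theta_k\ge0\ge\delta_k$ of [15] allows the order $1/k$.
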